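\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\id}{\mathrm{Id}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{{\rm{prox}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}

\title{\LARGE \bf
Envelope Functions with a Concave Block: Deterministic Limits and Randomized Acceleration
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A convex envelope function lets a splitting problem be solved by accelerated gradient methods. If one of the two operators is the reflection in an affine set of codimension $r$, the envelope is instead concave in $r$ directions. We ask how many evaluations of the envelope and its gradient these directions cost.

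We consider envelopes whose constraint residual is bounded in the 1-norm, and seek a saddle-point of fixed, sufficiently small, relative accuracy over a ball times a box. Let $\kappa\geq r^2$ be the normalized smoothness constant of the convex block, whose dimension is unrestricted. Up to logarithmic factors, we show that the worst-case number of evaluations is $\sqrt{r\kappa}$ for the best deterministic method and $\sqrt{\kappa}$ for the best randomized method. So the complexity of the convex case can be retained, but only by randomizing, although the oracle is exact. The randomized method is an accelerated gradient method that discards most of its steps at random.
\end{abstract}

\section{Introduction}

Envelope functions turn the fixed-point equation of a splitting method into the stationarity condition of a smooth function. The forward-backward and Douglas-Rachford envelopes \cite{PSB_fb,PSB_dr} were unified by Giselsson and F\"alt \cite{GF}, who treat compositions $S_2S_1$ of nonexpansive gradients with $S_1=P(\cdot)+q$. Their envelope is convex when $P$ is positive semidefinite, and accelerated gradient methods then apply. When $S_1$ is an over-relaxed projection onto an affine set, they obtain an envelope that is convex along one subspace and concave along its complement. They leave open how efficiently the stationary points can be found.

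We study how far the benefit of convexity extends to the indefinite case. We let $S_1$ be the reflection in an affine set of codimension $r$, so that the envelope has a convex block of arbitrary dimension and a concave block of dimension $r$. With $\kappa$ denoting the normalized smoothness constant, the convex block alone costs order $\sqrt{\kappa}$ evaluations. The question is by which function of $r$ this is multiplied.

The established approach to a small concave block is a cutting-plane method with an accelerated inner solver \cite{Gladin}, see also \cite{Xu} for problems with few functional constraints. This multiplies the cost by $r$. Fomin and Gasnikov \cite{Fomin} recently showed that the inner problems need not be solved accurately. These schemes are deterministic and aim at high accuracy. The standard lower bounds for saddle-point problems \cite{OuyangXu,ZHZ} use quadratic functions whose concave block grows with the number of evaluations, and do not produce a product of $r$ and $\kappa$.

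We show that, at moderate accuracy, the answer depends on whether the method may randomize. Our setting is that the multipliers are sought in a box and that the constraint residual is bounded in the 1-norm, as it is when the constrained variable is a probability vector. Up to logarithms, deterministic methods must pay a factor $\sqrt r$, while a randomized method pays only an additive term $r$. For $\kappa=r^2$ and fixed accuracy, the two complexities are $r^{3/2}$ and $r$. Gaps between deterministic and randomized methods are known for finite sums, where each call reveals one summand \cite{WS}, and for nonsmooth nonconvex problems \cite{Jordan}. We are not aware of an earlier polynomial gap for convex-concave problems in which each call returns the exact value and the full gradient.

The randomized method combines the accelerated step of \cite{AT} with the coordinate-wise step-sizes of \cite{Duchi,McMahan}. The new ingredient is that each accelerated step is accepted only with a small probability. The accepted changes of the dual gradient then form a random subsample of the proposed ones, and their sum telescopes. We show that a bound on this subsample controls the regret of the multiplier update. The proof uses a weak-type inequality in the style of Burkholder \cite{Burkholder}; regret bounds of a related form were derived from martingale inequalities in \cite{ZigZag}. Dimension factors caused by a box have been removed before for bilinear games with an explicitly given matrix \cite{Sherman}. Here, the coupling is nonlinear and only available through the oracle.

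Our contributions are as follows; i) we give a randomized method whose leading term depends only logarithmically on $r$, ii) we construct polyhedral problems whose envelopes show that no deterministic method has this property, iii) we thereby determine both complexities, up to logarithmic factors, for fixed small accuracy and $\kappa\geq r^2$. Our upper bounds are polynomial in the inverse accuracy, and we claim no separation at high accuracy.

\section{Preliminaries}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\Pi_C$ and $\iota_C$ are the projection onto and the indicator function of a closed convex set $C$. The unit vectors in $\reals^r$ are $e_1,\ldots,e_r$, their sum is $\ones$, and their convex hull is $\Delta$. Inequalities between vectors are component-wise. Unless a base is given, logarithms are natural. The constants in $O(\cdot)$ are absolute.

\subsection{Background}

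\subsubsection{Envelope Functions}

Let $S_1=P(\cdot)+q$, with $P$ self-adjoint, and $S_2=\nabla f_2$ be nonexpansive. The envelope in \cite{GF} and its gradient are
\begin{align}
F(z)=\tfrac12\langle Pz,z\rangle-f_2(Pz+q),\qquad \nabla F(z)=P(z-S_2S_1z).
\label{eq:env}
\end{align}
For a proper closed convex $g$, the Moreau envelope $g^1(z)=\min_{z'}\{g(z')+\tfrac12\|z'-z\|^2\}$ is convex with the nonexpansive gradient $\id-\prox_g$. Conversely, every convex function with a nonexpansive gradient is a Moreau envelope.

\subsubsection{Known Results}

We use the following facts.
\begin{enumerate}[(K1)]
\item Let $f$ be convex with an $L$-Lipschitz gradient, and let $U$ be convex and compact with diameter at most $\delta$. Then $O(1+\delta\sqrt L)$ gradient evaluations in $U$ suffice to find $u\in U$ with $f(u)\leq\min_Uf+1$, see \cite{AT}.
\item There is a constant $c>0$ with the following property. In sufficiently high dimension, every randomized method that makes $N$ first-order queries in the ball of radius $R$ has expected suboptimality at least $cR^2/(N+1)^2$ over that ball, for some convex function with a nonexpansive gradient, see \cite{WS,Graph}.
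\item The average of $k$ independent mean-zero vectors of norm at most $\delta$ has norm larger than $\delta/4$ with probability at most $2e^{-k/32}$, see \cite{Pinelis}.
\item If $C$ is closed and convex, $s>0$, and $y^+=\Pi_C(y'+z/s)$, then all $y\in C$ satisfy
\begin{align*}
\langle z,y-y'\rangle\leq\tfrac s2\left(\|y-y'\|^2-\|y-y^+\|^2\right)+\tfrac1{2s}\|z\|^2.
\end{align*}
This follows by expanding $\|y-y^+\|^2\leq\|y-y'-z/s\|^2$.
\end{enumerate}

\section{Envelope Functions with a Concave Block}

We consider problems of the form
\begin{align}
\hbox{minimize } g(x,w)\quad\hbox{subject to } w=\bar w,
\label{eq:prob}
\end{align}
where $g:\reals^d\times\reals^r\to\reals\cup\{\infty\}$ is proper closed and convex. Let $S_1$ be the reflection in the constraint set and let $S_2=2\prox_g-\id$. Then $P={\rm diag}(\id,-\id)$, $q=(0,2\bar w)$, and $f_2=\tfrac12\|\cdot\|^2-2g^1$. We write the Douglas-Rachford envelope in shifted coordinates:
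\begin{align}
G(u,y)&:=\tfrac12F(u,\bar w+y)+\tfrac12\|\bar w\|^2=g^1(u,\bar w-y)-\tfrac12\|y\|^2\nonumber\\
&\phantom{:}=\min_{x,w}\left\{g(x,w)+\langle y,w-\bar w\rangle+\tfrac12\|x-u\|^2+\tfrac12\|w-\bar w\|^2\right\}.
\label{eq:G}
\end{align}

\subsection{Basic Properties}

Our methods use only the following properties.

\begin{assumption}
The function $G:\reals^d\times\reals^r\to\reals$ is differentiable, and:
\begin{enumerate}[(i)]
\item $G(\cdot,y)$ is convex with an $L$-Lipschitz gradient for every $y$
\item $G(u,\cdot)$ is concave and $\|\nabla_yG(u,y)\|_1\leq M$ for every $u$ and $y$
\end{enumerate}
\label{ass:G}
\end{assumption}

\begin{proposition}
Suppose that $\|w-\bar w\|_1\leq M$ for all $(x,w)\in{\rm dom}\,g$. Then the envelope \eqref{eq:G} satisfies Assumption~\ref{ass:G} with $L=1$.
\label{prp:basic}
\end{proposition}
\begin{pf}
The first line of \eqref{eq:G} gives differentiability and (i). It also gives $\nabla G(u,y)=(u-x,w-\bar w)$, where $(x,w)=\prox_g(u,\bar w-y)$ is the minimizer in the second line. That line expresses $G(u,\cdot)$ as a minimum of affine functions, so (ii) holds.
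\end{pf}

Let $X=\{u:\|u\|\leq R\}$ and $Y=[-\rho,\rho]^r$, and define
\begin{align*}
\Phi(u):=\max_{y\in Y}G(u,y),\qquad\Psi(y):=\min_{u\in X}G(u,y),\qquad\kappa:=\frac{LR^2}{M\rho}.
\end{align*}
For the envelope, maximizing over $Y$ replaces the multiplier term in \eqref{eq:G} by the penalty $\rho\|w-\bar w\|_1$. We measure accuracy relative to $M\rho$, which bounds $|G(u,y)-G(u,0)|$ on $Y$. Throughout, $\kappa\geq1$ and $\varepsilon\in(0,1]$.

\begin{definition}[Accuracy]
A method knows $d,r,L,M,R,\rho$ (and $\bar w$), and makes adaptive queries in $X\times Y$, each of which returns $G$ and $\nabla G$. It has \emph{accuracy} $\varepsilon$ on $G$ if its output $(\hat u,\hat y)\in X\times Y$ satisfies
\begin{align*}
\Ex\left[\Phi(\hat u)-\Psi(\hat y)\right]\leq\varepsilon M\rho.
\end{align*}
The function $G$ is fixed, and the expectation is over the random choices of the method, if any.
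\end{definition}

\subsection{Complexity Bounds}

The first result is the randomized upper bound. It is proven in Section~\ref{sec:methods}.

\begin{theorem}
There is a randomized method that has accuracy $\varepsilon$ on every $G$ that satisfies Assumption~\ref{ass:G}, and that makes
\begin{align*}
O\left((r+\sqrt\kappa)\,\varepsilon^{-2}\log^7(2r\kappa/\varepsilon)\right)
\end{align*}
queries.
\label{thm:rand}
\end{theorem}

The second result is the deterministic lower bound. It is proven in Section~\ref{sec:hard}.

\begin{theorem}
Suppose that $\varepsilon\leq1/18$ and that $N=2^h\geq\max(r,2)$, with $h$ an integer, satisfies
\begin{align}
12000\,\varepsilon N^2h^3\leq r\kappa.
\label{eq:Ncond}
\end{align}
Let $d=2N$, $\bar w=\ones/r$, $L=1$, and $M=2$. Then there are $R$ and $\rho$ with $R^2/(M\rho)=\kappa$ such that the following holds. For every deterministic method with fewer than $N$ queries, there is a polyhedral convex $g$ with domain $\reals^d\times\Delta$ on whose envelope the method does not have accuracy $\varepsilon$. This envelope has a stationary point in $X\times Y$. The claim also holds if queries outside $X\times Y$ are allowed.
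\label{thm:det}
\end{theorem}

Let $\mathcal N_{\rm det}$ and $\mathcal N_{\rm rand}$ be the smallest numbers of queries with which deterministic and randomized methods can have accuracy $\varepsilon$ on all envelopes in Proposition~\ref{prp:basic}. Here $r$, $\kappa$, and $\varepsilon$ are given, and the worst case is taken over the remaining parameters.

\begin{corollary}
There are absolute constants $c,C,\kappa_0>0$ such that, for $\varepsilon\leq1/18$ and $\kappa\geq\max(r^2,\kappa_0)$,
\begin{align*}
\frac{c\sqrt{r\kappa/\varepsilon}}{\log^{3/2}(\kappa/\varepsilon)}\leq\mathcal N_{\rm det}\leq\frac{C\sqrt{r\kappa}}{\varepsilon^2},\qquad
c\sqrt{\kappa/\varepsilon}\leq\mathcal N_{\rm rand}\leq\frac{C\sqrt\kappa\,\log^7(\kappa/\varepsilon)}{\varepsilon^2}.
\end{align*}
\label{cor:main}
\end{corollary}
\begin{pf}
Since $r\leq\sqrt\kappa$, the upper bounds follow from Proposition~\ref{prp:det} below and Theorem~\ref{thm:rand}. Let $N$ be the largest power of two below $c'\sqrt{r\kappa/\varepsilon}\log^{-3/2}(\kappa/\varepsilon)$. It satisfies \eqref{eq:Ncond} if $c'$ is small, and $N\geq2r$ if $\kappa_0$ is large. So Theorem~\ref{thm:det} gives the first lower bound. For the second, let $g(x,w)=f(x)+\iota_{\{\bar w\}}(w)$. Then $G(u,y)=f^1(u)$ can be any convex function with a nonexpansive gradient, and (K2) applies with $\varepsilon M\rho=\varepsilon R^2/\kappa$.
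\end{pf}

\begin{remark}
Up to logarithms, $\mathcal N_{\rm det}/\mathcal N_{\rm rand}$ is at least of order $\sqrt{r\varepsilon^3}$. So the separation persists for accuracies down to about $r^{-1/3}$.
\end{remark}

\section{Methods}
\label{sec:methods}

In this section, Assumption~\ref{ass:G} holds. After replacing $G(u,y)$ by $G(u,\rho y)/(M\rho)$, we may assume that $M=\rho=1$ and $\kappa=LR^2$. Then $G(u,\cdot)$ is 1-Lipschitz in the $\infty$-norm. The methods will be run on nonempty closed convex sets $U\subseteq X$ with diameter at most $\delta\in(0,2R]$. We let $\Psi_U(y):=\min_{u\in U}G(u,y)$, and note that $\Psi_U\leq\min_U\Phi$ on $Y$.

\subsection{The Basic Iteration}

The state consists of $u_t,v_t\in U$, $y_t\in Y$, and an affine function $A_t\geq G(u_t,\cdot)$ with slope $w_t$. We use (K1) to find $u_1\in U$ with $G(u_1,0)\leq\Psi_U(0)+1$. We set $v_1=u_1$ and $y_1=0$, and let $A_1$ be the tangent to $G(u_1,\cdot)$ at $0$.

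Given $\tau\in(0,1]$, iteration $t$ computes a \emph{proposal} with two queries:
\begin{align*}
\tilde u_t&=(1-\tau)u_t+\tau v_t,&
v_t'&=\Pi_U\left(v_t-\tfrac1{L\tau}\nabla_uG(\tilde u_t,y_t)\right),\\
u_t'&=(1-\tau)u_t+\tau v_t',&
w_t'&=\nabla_yG(u_t',y_t).
\end{align*}
Let $A_t'$ be the tangent to $G(u_t',\cdot)$ at $y_t$, and let
\begin{align*}
z_t:=w_t'-(1-\tau)w_t,\qquad\hbox{so that }\|z_t\|_1\leq2.
\end{align*}
The iteration then selects a weight $\beta_t\in(0,1]$ and sets $v_{t+1}=(1-\beta_t)v_t+\beta_tv_t'$. It \emph{accepts} the proposal with probability $p\beta_t$, where $p\in(0,1]$ is a parameter. If it accepts, then $\chi_t=1$ and $(u_{t+1},A_{t+1})=(u_t',A_t')$. Otherwise, $\chi_t=0$ and $(u_{t+1},A_{t+1})=(u_t,A_t)$.

The rules for $\beta_t$ and $y_{t+1}$ are given below. In both methods, the run ends after a bounded number of iterations, when $\sum_t\beta_t$ equals a prescribed integer $n$. We mark the final state by the index ``end''. The output is
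\begin{align*}
\bar u=\tfrac1n\sum_t\beta_tu_t,\qquad\bar y=\tfrac1n\sum_t\beta_ty_t.
\end{align*}
Since $w_{t+1}-w_t=\chi_t(z_t-\tau w_t)$, the accepted vectors satisfy
\begin{align}
\sum_t\chi_tz_t=w_{\rm end}-w_1+\tau\sum_t\chi_tw_t.
\label{eq:telescope}
\end{align}

\begin{lemma}
For all $y\in Y$, we have $A_1(y)-A_{\rm end}(y)\leq3$ and
\begin{align}
\tau n\left(G(\bar u,y)-\Psi_U(\bar y)\right)&\leq\tfrac12L\tau^2\delta^2+\sum_t\beta_t\left(A_t(y)-A_t'(y)\right)\nonumber\\
&\quad+\sum_t\beta_t\langle z_t,y-y_t\rangle.
\label{eq:basic}
\end{align}
\label{lem:basic}
\end{lemma}
\begin{pf}
The first claim holds since $A_1(y)\leq G(u_1,0)+1\leq\Psi_U(0)+2$ and $A_{\rm end}(y)\geq G(u_{\rm end},y)\geq\Psi_U(0)-1$.

Let $x\in U$ and let $l$ be the tangent to $G(\cdot,y_t)$ at $\tilde u_t$. Smoothness gives
\begin{align*}
A_t'(y_t)=G(u_t',y_t)\leq(1-\tau)l(u_t)+\tau\left(l(v_t')+\tfrac{L\tau}2\|v_t'-v_t\|^2\right).
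\end{align*}
The point $v_t'$ minimizes the $L\tau$-strongly convex function $l+\tfrac{L\tau}2\|\cdot-v_t\|^2$ over $U$. Together with $l(u_t)\leq A_t(y_t)$ and $l(x)\leq G(x,y_t)$, this implies that
\begin{align*}
A_t'(y_t)-(1-\tau)A_t(y_t)\leq\tau G(x,y_t)+\tfrac{L\tau^2}2\left(\|x-v_t\|^2-\|x-v_t'\|^2\right).
\end{align*}
The function $A_t'-(1-\tau)A_t$ has slope $z_t$. Therefore
\begin{align*}
\tau\left(A_t(y)-G(x,y_t)\right)&\leq A_t(y)-A_t'(y)+\langle z_t,y-y_t\rangle\\
&\quad+\tfrac{L\tau^2}2\left(\|x-v_t\|^2-\|x-v_t'\|^2\right).
\end{align*}
We multiply by $\beta_t$ and sum. The last terms telescope, since convexity gives
\begin{align*}
\beta_t\left(\|x-v_t\|^2-\|x-v_t'\|^2\right)\leq\|x-v_t\|^2-\|x-v_{t+1}\|^2.
\end{align*}
Finally, $\sum_t\beta_tA_t(y)\geq nG(\bar u,y)$ and $\sum_t\beta_tG(x,y_t)\leq nG(x,\bar y)$. Choosing $x$ to minimize $G(\cdot,\bar y)$ over $U$ gives \eqref{eq:basic}.
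\end{pf}

It remains to control the last sum in \eqref{eq:basic}, which is the regret of the multipliers.

\subsection{A Deterministic Method}

We first hold the multiplier fixed over blocks of iterations. As in \cite{Fomin}, no inner problem is solved accurately. We include the short argument because it is needed in the randomized method.

\begin{proposition}
A deterministic method finds $(\bar u,\bar y)\in U\times Y$ with $\Phi(\bar u)-\Psi_U(\bar y)\leq\varepsilon$ using $O(r\varepsilon^{-2}+\delta\sqrt{rL}\,\varepsilon^{-3/2})$ queries.
\label{prp:det}
\end{proposition}
\begin{pf}
Let $p=\beta_t=1$, and run $T=\lceil144r/\varepsilon^2\rceil$ blocks, each consisting of $b=\lceil\delta\sqrt{L/(T\varepsilon)}\rceil$ iterations, with $\tau=1/b$. By \eqref{eq:telescope} applied to one block, the sum $Z$ of the $z_t$ in a block satisfies $\|Z\|\leq\|Z\|_1\leq3$. After each block, replace the multiplier $y'$ by $\Pi_Y(y'+Z/s)$, where $s=3\sqrt{T/r}$. By (K4), the regret is at most $3\sqrt{rT}$ for all $y\in Y$. All proposals are accepted and $\tau n=T$, so Lemma~\ref{lem:basic} gives
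\begin{align*}
\Phi(\bar u)-\Psi_U(\bar y)\leq\frac{L\delta^2}{2b^2T}+\frac{3+3\sqrt{rT}}T\leq\varepsilon.
\end{align*}
The number of iterations is $bT\leq T+\delta\sqrt{LT/\varepsilon}$.
\end{pf}

\subsection{Random Acceptance}

Given $\eta\in(0,1]$, let
\begin{align}
\Lambda=C_0\log\frac{2r\kappa}\eta,\quad\alpha=\frac\eta{36\Lambda},\quad p=\alpha^2,\quad
n=\left\lceil\frac{11}{p\eta}+\frac{5\sqrt\kappa}{\alpha\eta}\right\rceil,\quad\tau=\frac{11}{p\eta n}.
\label{eq:par}
\end{align}
The absolute constant $C_0$ is chosen so that $\Lambda\geq\log(3r\sqrt n)$. This is possible since $n$ is polynomial in $\Lambda$, $\kappa$, and $1/\eta$. We start from $s_{0,i}=1/r$ for $i=1,\ldots,r$, and use the rules
\begin{align}
\begin{aligned}
\beta_t&=\min\Big\{1,\;n-\sum_{j<t}\beta_j,\;\min_i\frac{\alpha s_{t-1,i}}{|z_{t,i}|}\Big\},\\
s_{t,i}&=\left(s_{t-1,i}^2+\beta_t^2z_{t,i}^2\right)^{1/2},\\
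y_{t+1,i}&=\Pi_{[-1,1]}\left(y_{t,i}+\beta_tz_{t,i}/s_{t,i}\right),
\end{aligned}
\label{eq:rules}
\end{align}
where division by zero gives $\infty$. Note that $y_t$ and $v_t$ are updated also when the proposal is rejected. The next lemma bounds the regret on all proposals by the sum of the accepted ones.

\begin{lemma}
With \eqref{eq:par} and \eqref{eq:rules}, the run has at most $n+1+4r\Lambda/p$ iterations, and
\begin{align*}
\Ex\max_{y\in(1-\eta)Y}\sum_t\beta_t\langle z_t,y-y_t\rangle\leq6+\frac\eta p\,\Ex\Big\|\sum_t\chi_tz_t\Big\|_1.
\end{align*}
\label{lem:subsample}
\end{lemma}
The proof is given in Appendix~\ref{app:subsample}.

\begin{proposition}
With \eqref{eq:par} and \eqref{eq:rules}, the output satisfies
\begin{align*}
\Phi(\Ex\bar u)-\Ex\Psi_U(\bar y)\leq4\eta,
\end{align*}
and the run makes $O(\sqrt\kappa\,\Lambda\eta^{-2}+\Lambda^2\eta^{-3}+r\Lambda^3\eta^{-2})$ queries.
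\label{prp:mean}
\end{proposition}
\begin{pf}
The query count follows from (K1) and Lemma~\ref{lem:subsample}. Fix a nonrandom $y\in(1-\eta)Y$. Conditioned on the earlier coin flips, $\chi_t$ has mean $p\beta_t$, while $A_t$, $A_t'$, and $\beta_t$ are determined. Therefore
\begin{align}
\Ex\sum_t\beta_t\left(A_t(y)-A_t'(y)\right)=\tfrac1p\Ex\left[A_1(y)-A_{\rm end}(y)\right]\leq\tfrac3p.
\label{eq:oblivious}
\end{align}
Similarly, $\Ex\sum_t\chi_t=pn$, so \eqref{eq:telescope} gives $\Ex\|\sum_t\chi_tz_t\|_1\leq2+\tau pn$. We take expectations in \eqref{eq:basic} and use convexity, Lemma~\ref{lem:subsample}, and $L\delta^2\leq4\kappa$, to get
\begin{align*}
G(\Ex\bar u,y)-\Ex\Psi_U(\bar y)&\leq\frac{2\kappa\tau}n+\frac{3/p+6+2\eta/p}{\tau n}+\eta\\
&\leq\frac{22\kappa}{p\eta n^2}+\frac{11}{p\tau n}+\eta\leq3\eta.
\end{align*}
We maximize over $y$. By Lipschitz continuity, enlarging $(1-\eta)Y$ to $Y$ adds at most $\eta$.
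\end{pf}

\subsection{Recovering the Primal Point}

A single run returns a good multiplier, but only the mean of its primal output is known to be good. We use a few independent runs to locate that mean roughly, and then shrink $U$.

\smallbreak\noindent{\it Proof to Theorem~\ref{thm:rand}. }
If $\varepsilon<1/r$, the claim follows from Proposition~\ref{prp:det}. So let $\varepsilon\geq1/r$, let $G^\star=\min_X\Phi$, and set
\begin{align*}
J=\lceil\log_2(2r)\rceil,\qquad\eta=\frac\varepsilon{16J},\qquad k=\left\lceil32\log\frac{24J}\varepsilon\right\rceil.
\end{align*}
Let $\hat y$ be the multiplier returned by one run on $X$. Proposition~\ref{prp:mean} gives $\Ex\Psi(\hat y)\geq G^\star-\varepsilon/4$.

Let $U_0=X$ and $\delta_j=2^{1-j}R$. For $j=0,\ldots,J-1$, make $k$ independent runs on $U_j$, let $\hat\mu_j\in U_j$ be the average of their primal outputs, and let
\begin{align*}
U_{j+1}=\{u\in U_j:\|u-\hat\mu_j\|\leq\delta_j/4\}.
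\end{align*}
This set is nonempty and has diameter at most $\delta_{j+1}$. Condition on $U_j$, and let $\mu_j\in U_j$ be the mean primal output of one run. Proposition~\ref{prp:mean} gives $\Phi(\mu_j)\leq\min_{U_j}\Phi+4\eta$, and (K3) gives $\mu_j\in U_{j+1}$ with probability at least $1-\varepsilon/(12J)$. So, with probability at least $1-\varepsilon/12$, we have $\min_{U_J}\Phi\leq G^\star+\varepsilon/4$.

Next, apply Proposition~\ref{prp:det} on $U_J$ with accuracy $\varepsilon/4$, and call the primal output $u'$. Since $\delta_J\leq R/r$, this takes $O((r+\sqrt\kappa)\varepsilon^{-2})$ queries. With probability at least $1-\varepsilon/12$, it holds that $\Phi(u')\leq G^\star+\varepsilon/2$.

To cover the remaining event, use (K1) to find $u^0\in X$ with $G(u^0,0)\leq\Psi(0)+1\leq G^\star+1$. If $G(u',0)>G(u^0,0)+1$, then $\Phi(u^0)<\Phi(u')$ and we return $\hat u=u^0$. Otherwise, we return $\hat u=u'$. In both cases, $\Phi(\hat u)\leq\min(\Phi(u'),G^\star+3)$. Therefore $\Ex\Phi(\hat u)\leq G^\star+3\varepsilon/4$, and the method has accuracy $\varepsilon$.

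There are $Jk+1$ randomized runs, and $J$, $k$, and $\Lambda$ are all $O(\log(2r\kappa/\varepsilon))$. The query count follows from Proposition~\ref{prp:mean} and $1/\varepsilon\leq r$.
\hfill$\Box$\smallbreak

\section{A Hard Envelope}
\label{sec:hard}

In this section, we prove Theorem~\ref{thm:det}. As in the classical construction of Nemirovski and Yudin \cite{NY}, the function $g$ is a maximum of affine pieces, and each query reveals one new direction in $x$. In addition, we arrange that each query makes substantial progress at only one vertex of $\Delta$. The progress at the center $\bar w$ is then smaller by a factor $r$.

A method could try to prevent this by using the pieces that it already knows to hold $w$ at the center. We therefore add, at dyadic times, slightly flatter copies of the old pieces. These cover the originals, so that only polylogarithmically many linear forms restrict $w$ at any point where progress is made.

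\subsection{The Functions}

Let $N=2^h\geq\max(r,2)$, $d=2N$, $\bar w=\ones/r$, and
\begin{align*}
m=40h^3,\qquad K=6m,\qquad B=\frac{2N(2K+1)}r,\qquad\lambda=2^{1/h}.
\end{align*}
For $j\in\{1,\ldots,N\}$ and $l\in\{0,\ldots,h\}$, let $[j]_l:=2^l\lceil j/2^l\rceil$. This is nondecreasing in $l$, with $[j]_0=j$ and $[j]_h=N$. We will select orthonormal vectors $a_1,\ldots,a_N\in\reals^d$ and vectors $0\leq c_1\leq\cdots\leq c_N$ in $\reals^r$. They define
\begin{align*}
\ell_{j,l}(x,w)&:=-\lambda^{-l}\langle a_j,x\rangle-\langle c_{[j]_l},w\rangle,\\
g_k(x,w)&:=\iota_\Delta(w)+\max\left(\{-B\}\cup\{\ell_{j,l}(x,w):[j]_l\leq k\}\right)
\end{align*}
for $k=0,\ldots,N$. The function $g_k$ depends only on $a_1,\ldots,a_k$ and $c_1,\ldots,c_k$, and $g_0\leq\cdots\leq g_N$. The hard function is $g=g_N$.

\begin{lemma}
Suppose that $g_k(x,w)\leq-T$ and that $T-\langle c_s,w\rangle\geq1/r$ for all $s\leq k$. Then there is a set $\Sigma\subseteq\{1,\ldots,k\}$ with $|\Sigma|\leq m-2$ such that $g_k(x,w')\leq-T$ for every $w'\in\Delta$ that satisfies $\langle c_s,w'\rangle=\langle c_s,w\rangle$ for all $s\in\Sigma$.
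\label{lem:few}
\end{lemma}
The proof is given in Appendix~\ref{app:few}.

\subsection{The Answers}

Let $b_1=0$. The $k$th query $(u_k,y_k)$ is answered as follows.
\begin{enumerate}[(i)]
\item Select a unit vector $a_k$ that is orthogonal to $u_1,\ldots,u_k$ and $a_1,\ldots,a_{k-1}$. This is possible since $d=2N$.
\item Call an index $i$ \emph{open} if $b_{k,i}\leq2B$. For each open $i$, consider $c_k=b_k+Ke_i$ and the value at $(u_k,y_k)$ of the envelope of the resulting $g_k$. Fix an open $i$, and the corresponding $c_k$, for which this value is smallest.
\item Return the value and gradient of the envelope of $g_k$. Let $(x_k,w_k)$ be the minimizer in \eqref{eq:G}, and set $b_{k+1}=b_k+2Ke_i+\ones/r$.
\end{enumerate}
We have $b_k\leq c_k\leq b_{k+1}$. Each query adds $2K+1$ to the sum of the entries of $b_k$, and only open entries receive the increment $2K$. Since $N\geq r$, it holds for all $k\leq N+1$ that
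\begin{align}
\langle b_k,\bar w\rangle\leq B/2,\qquad\|b_k\|_\infty\leq2B+2K+N/r\leq3B.
\label{eq:bbounds}
\end{align}
In particular, an open index always exists. Further, optimality with respect to $x$ in \eqref{eq:G} gives
\begin{align}
x_k-u_k\in{\rm conv}\{0,a_1,\ldots,a_k\}.
\label{eq:xopt}
\end{align}

The next lemma limits the progress made by one query.

\begin{lemma}
For every $k\leq N$, we have $g_k(x_k,w_k)\geq-\langle b_{k+1},w_k\rangle$.
\label{lem:progress}
\end{lemma}
\begin{pf}
Write $(x,w)=(x_k,w_k)$, let $i$ be the selected index, and let
\begin{align*}
T=-g_k(x,w),\qquad E=T-\langle b_k,w\rangle,\qquad\xi=\langle a_k,x\rangle.
\end{align*}
Suppose that the claim fails, i.e., that $E>2Kw_i+1/r$. We will find an open index that gives a smaller envelope value.

From $\ell_{k,0}(x,w)\leq-T$ we get $\xi\geq E-Kw_i>E/2$, and \eqref{eq:xopt} gives $\xi\leq1$. So $0<E<2$. Since $g_{k-1}\leq g_k$ and $c_s\leq b_k$ for $s<k$, Lemma~\ref{lem:few} applies to $g_{k-1}$ and gives a set $\Sigma$. Let $Q$ be the set of $w'\in\Delta$ that have the same inner products as $w$ with $b_k$ and with $c_s$, $s\in\Sigma$. This polytope is defined by nonnegativity and at most $m$ equations, so its vertices have at most $m$ nonzero entries. Since $w\in Q$, some vertex $w'$ satisfies
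\begin{align}
\langle y_k+w-\bar w,w'-w\rangle\leq0.
\label{eq:vertex}
\end{align}
We have $\langle b_k,w'\rangle<T\leq B$, so the open indices carry at least half of the mass of $w'$. Hence some open $i'$ has $w'_{i'}\geq1/(2m)$. Let
\begin{align*}
c'=b_k+Ke_{i'},\qquad x''=x-\xi a_k,\qquad w''=w+\tfrac E3(w'-w)\in Q.
\end{align*}
Then $Kw''_{i'}\geq E$, which implies that
\begin{align}
\langle c',w''\rangle\geq T\geq\langle c_k,w\rangle.
\label{eq:cprime}
\end{align}

Let $g_k'$ be the function obtained by using $c'$ instead of $c_k$. We claim that $g_k'(x'',w'')\leq-T$. The pieces of $g_{k-1}$ do not involve $a_k$ or $c_k$, and are at most $-T$ by Lemma~\ref{lem:few}. The pieces with $[j]_l=k$ and $j<k$ have not increased, by \eqref{eq:cprime}. The pieces with $j=k$ equal $-\langle c',w''\rangle\leq-T$. This proves the claim.

When $(x,w)$ is replaced by $(x'',w'')$, the remaining terms in \eqref{eq:G} change by
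\begin{align*}
-\tfrac12\xi^2+\tfrac E3\langle y_k+w-\bar w,w'-w\rangle+\tfrac{E^2}{18}\|w'-w\|^2\leq-\tfrac{E^2}8+\tfrac{E^2}9<0,
\end{align*}
where we used $a_k\perp u_k$, \eqref{eq:vertex}, and $\|w'-w\|^2\leq2$. So $i'$ gives a strictly smaller envelope value than $i$, which is a contradiction.
\end{pf}

\begin{lemma}
All answers agree with the envelope of $g_N$.
\label{lem:consistent}
\end{lemma}
\begin{pf}
Since $g_N\geq g_k$, it is enough to show that $g_N(x_k,w_k)=g_k(x_k,w_k)$. The minimizer and the value in \eqref{eq:G}, and therefore the gradient, are then the same for both functions. Consider a piece with $[j]_l>k$. If $\langle a_j,x_k\rangle\geq0$, then $c_{[j]_l}\geq b_{k+1}$ and Lemma~\ref{lem:progress} give
\begin{align*}
\ell_{j,l}(x_k,w_k)\leq-\langle b_{k+1},w_k\rangle\leq g_k(x_k,w_k).
\end{align*}
If $\langle a_j,x_k\rangle<0$, then $j\leq k$ by \eqref{eq:xopt} and the choice of $a_j$. Since $\lambda^{-l}\leq1$ and $c_{[j]_l}\geq c_j$, we get $\ell_{j,l}(x_k,w_k)\leq\ell_{j,0}(x_k,w_k)\leq g_k(x_k,w_k)$.
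\end{pf}

\smallbreak\noindent{\it Proof to Theorem~\ref{thm:det}. }
Let $\rho=B/(6\varepsilon)\geq3B$ and $R^2=2\rho\kappa$. These do not depend on the method. From \eqref{eq:Ncond} we get
\begin{align*}
12\varepsilon BN=24\varepsilon N^2(480h^3+1)/r\leq\kappa,
\end{align*}
which implies that $R^2\geq4B^2N$. All $w\in\Delta$ satisfy $\|w-\bar w\|_1\leq2=M$.

We may assume that the method makes exactly $N-1$ queries. We answer them as above, and treat $(\hat u,0)$ as query number $N$. Let $G$ be the envelope of $g=g_N$. By Lemma~\ref{lem:consistent}, the method outputs $\hat u$ when applied to $G$.

By \eqref{eq:bbounds}, $c_N\in Y$. Using $g\geq\ell_{N,0}$ and $a_N\perp\hat u$ in \eqref{eq:G}, we conclude that
\begin{align*}
\Phi(\hat u)\geq G(\hat u,c_N)\geq\min_x\left\{-\langle a_N,x\rangle+\tfrac12\|x-\hat u\|^2\right\}-\langle c_N,\bar w\rangle\geq-\tfrac12-\tfrac B2.
\end{align*}
On the other hand, $u^\star=2B\sum_ja_j$ belongs to $X$, and $g(u^\star,\bar w)=-B$ since $\lambda^{-l}\geq1/2$. Therefore $G(u^\star,y)\leq-B\leq G(u,0)$ for all $u$ and $y$. So $(u^\star,0)$ is a stationary point and $\Psi(\hat y)\leq-B$. Since $B>3$, it follows that
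\begin{align*}
\Phi(\hat u)-\Psi(\hat y)\geq\tfrac B2-\tfrac12>\tfrac B3=\varepsilon M\rho.
\end{align*}
\hfill$\Box$\smallbreak

\begin{remark}
The multiplier $c_N$ that exposes the gap is built from the queries. The randomized method uses, in \eqref{eq:oblivious}, that $G$ and the multiplier it is compared with do not depend on the coin flips. This is where the two settings differ.
\end{remark}

\section{Conclusions}

We have determined, up to logarithmic factors, what $r$ concave directions cost when a Douglas-Rachford envelope is used through its values and gradients. For residuals bounded in the 1-norm, multipliers in a box, fixed small relative accuracy, and $\kappa\geq r^2$, they cost a factor $\sqrt r$ for deterministic methods and nothing for randomized methods. We have not determined the optimal dependence on $\varepsilon$. We also do not know whether randomization helps at high accuracy, or without the bound on the residual.

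\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix

\section{Proof to Lemma~\ref{lem:subsample}}
\label{app:subsample}

Since $|z_{t,i}|\leq2$ and $\sum_t\beta_t^2\leq n$, we always have $s_{t,i}\leq3\sqrt n$.

First, we count the iterations. The minimum that defines $\beta_t$ is attained by its first entry at most $n$ times, and by its second entry at most once. When it is attained by the third, some $s_{t,i}^2$ grows by the factor $1+p$. The total growth of each $s_{t,i}^2$ is at most a factor $9nr^2\leq e^{2\Lambda}$. So this happens at most $2r\Lambda/\log(1+p)\leq4r\Lambda/p$ times.

Next, we relate the step-sizes to the sampling error
\begin{align*}
\zeta_t:=\sum_{j\leq t}(\chi_j/p-\beta_j)z_j,
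\end{align*}
which is a martingale with respect to the coin flips. Fix a coordinate and drop its index. We claim that, for all $\sigma\geq2s_0$,
\begin{align}
\Prb(s_{\rm end}\geq\sigma)\leq\frac{12\alpha}\sigma\,\Ex|\zeta_{\rm end}|.
\label{eq:weak}
\end{align}
Let $H=\sigma/\alpha$. Let $\nu$ be the first $t$ with $s_t\geq\sigma$ or $|\zeta_t|\geq H$, or the last iteration if there is no such $t$. This is a bounded stopping time, so $\Ex|\zeta_\nu|\leq\Ex|\zeta_{\rm end}|$. Define
\begin{align*}
\varphi(x)=\begin{cases}x^2/(4H)&\hbox{if }|x|\leq2H\\|x|-H&\hbox{else.}\end{cases}
\end{align*}
This function is convex and satisfies $\varphi(x)\leq|x|$.

Consider an iteration $t\leq\nu$ and condition on the earlier coin flips. Let $x=\zeta_{t-1}$, $b=\beta_tz_t$, and $\pi=p\beta_t\leq p$. The conditional mean of $\varphi(\zeta_t)$ is
\begin{align*}
\varphi(x-b)+\pi\left(\varphi(x-b+b/\pi)-\varphi(x-b)\right).
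\end{align*}
By convexity, this is nonincreasing in $\pi$ for fixed $x$ and $b$. So it is bounded below by its value at $\pi=p$. We have $|x|<H$, and \eqref{eq:rules} gives $|b|/p\leq\alpha\sigma/p=H$. At $\pi=p$, both arguments of $\varphi$ therefore lie in its quadratic region, and the value is
\begin{align*}
\varphi(x)+\frac{(1-p)b^2}{4Hp}\geq\varphi(x)+\frac{s_t^2-s_{t-1}^2}{8\alpha\sigma},
\end{align*}
where we used $p\leq1/2$ and $Hp=\alpha\sigma$. Summing over $t\leq\nu$, we get
\begin{align*}
\Ex[s_\nu^2-s_0^2]\leq8\alpha\sigma\,\Ex\varphi(\zeta_\nu)\leq8\alpha\sigma\,\Ex|\zeta_{\rm end}|.
\end{align*}
Since $\sigma^2-s_0^2\geq3\sigma^2/4$, Markov's inequality gives
\begin{align*}
\Prb(s_{\rm end}\geq\sigma)\leq\Prb(s_\nu\geq\sigma)+\Prb(|\zeta_\nu|\geq H)\leq\left(\frac{32\alpha}{3\sigma}+\frac\alpha\sigma\right)\Ex|\zeta_{\rm end}|,
\end{align*}
which shows \eqref{eq:weak}.

We integrate \eqref{eq:weak} over $\sigma\in[2/r,3\sqrt n]$ and restore the coordinate index, to get
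\begin{align}
\Ex s_{{\rm end},i}\leq2/r+12\alpha\Lambda\,\Ex|\zeta_{{\rm end},i}|.
\label{eq:strong}
\end{align}

Finally, let $Z=\sum_t\beta_tz_t$ and
\begin{align*}
\Gamma:=\max_{y\in Y}\sum_t\beta_t\langle z_t,y-y_t\rangle=\|Z\|_1-\sum_t\beta_t\langle z_t,y_t\rangle.
\end{align*}
We apply (K4) in coordinate $i$ and sum over $t$. Since $s_{t,i}$ is nondecreasing and $[-1,1]$ has length two, the distance terms sum to at most $2s_{{\rm end},i}$. The other terms sum to $\sum_t(s_{t,i}^2-s_{t-1,i}^2)/(2s_{t,i})\leq s_{{\rm end},i}$. So $\Gamma\leq3\sum_is_{{\rm end},i}$. Using \eqref{eq:strong} and $36\alpha\Lambda=\eta$, we conclude that
\begin{align*}
\Ex\Gamma\leq6+\eta\,\Ex\|\zeta_{\rm end}\|_1\leq6+\frac\eta p\,\Ex\Big\|\sum_t\chi_tz_t\Big\|_1+\eta\,\Ex\|Z\|_1.
\end{align*}
The maximum over $(1-\eta)Y$ equals $\Gamma-\eta\|Z\|_1$, and the result follows.

\section{Proof to Lemma~\ref{lem:few}}
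\label{app:few}

For $k=0$, we take $\Sigma=\emptyset$. For $k\geq1$, let $\theta_s(w'):=T-\langle c_s,w'\rangle$, which is nonincreasing in $s$ for every $w'\in\Delta$. The inequality $\ell_{j,l}(x,w')\leq-T$ is equivalent to
\begin{align}
\lambda^l\,\theta_{[j]_l}(w')\leq\langle a_j,x\rangle.
\label{eq:piece}
\end{align}
Since $g_k\geq-B$, we have $T\leq B$, and so $\theta_s(w)\in[1/r,B]$ for $s\leq k$.

Partition $\{1,\ldots,k\}$ into maximal intervals on which $\lfloor\log_\lambda(r\theta_s(w))\rfloor$ is constant. Using $h\leq2^{h-1}$, we get $rB=2N(480h^3+1)\leq2^{4h+7}$. So there are at most $4h^2+7h+1$ intervals. For each interval, we put in $\Sigma$ its first element and, for each $l\in\{0,\ldots,h\}$, the largest multiple of $2^l$ that it contains, if any. The case $l=0$ gives its last element. Then
\begin{align*}
|\Sigma|\leq(h+2)(4h^2+7h+1)\leq36h^3\leq m-2.
\end{align*}

Let $w'$ be as in the statement, and let $s$ and $s'$ belong to the same interval $[s_-,s_+]$. Since both endpoints are in $\Sigma$, we have $\theta_{s'}(w')>0$ and
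\begin{align}
\theta_s(w')\leq\theta_{s_-}(w)\leq\lambda\theta_{s_+}(w)\leq\lambda\theta_{s'}(w').
\label{eq:interval}
\end{align}

Consider a piece with $s=[j]_l\leq k$, and let $[s_-,s_+]$ be the interval that contains $s$. Let $l'\geq l$ be the largest index for which $s'=[j]_{l'}$ lies in this interval. If $l'=h$, then $s'=N=s_+$. Otherwise, $s_+<[j]_{l'+1}\leq s'+2^{l'}$, so $s'$ is the largest multiple of $2^{l'}$ in the interval. In both cases, $s'\in\Sigma$. Therefore
\begin{align*}
\lambda^l\theta_s(w')\leq\lambda^{l'}\theta_{s'}(w')=\lambda^{l'}\theta_{s'}(w)\leq\langle a_j,x\rangle.
\end{align*}
The first inequality is trivial if $l'=l$, and follows from \eqref{eq:interval} if $l'>l$. The last holds since $\ell_{j,l'}$ is a piece of $g_k$ and $g_k(x,w)\leq-T$. So \eqref{eq:piece} holds for all pieces of $g_k$. Together with $T\leq B$, this shows that $g_k(x,w')\leq-T$.

\end{document}
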